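# Robustness in Matrix Sensing Is a Two-Dimensional Problem: Optimal Certificates for Over-parameterized Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

How far can measurement noise move a stationary point of factorized matrix sensing? Shi and Ma (2026) gave three certificates that bound this distance through the restricted isometry constant $\delta$ and the local geometry of the point. We determine the best possible bounds of this kind by reducing the question, without loss, to a problem in the plane. Two critical points with normal-curvature ratios $\rho$ and $\rho'$ are guaranteed to depend on the data in a Lipschitz way exactly when $(\rho+\delta)(\rho'+\delta)<1$. We find the optimal constant, with no restriction on the noise. For recovery of the target, we give one certificate for full-rank and rank-deficient points, with a necessary and sufficient margin and an exact constant. It yields the exact worst-case noise amplification of second-order stationary points at every search rank. The extremal instances also show that the blow-up factor in the bound of McRae and Zhang (2026) is sharp, which they left open.

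## 1 Introduction

In matrix sensing, one observes noisy linear functionals of a low-rank matrix and tries to reconstruct it (Recht, Fazel, and Parrilo 2010). We study the positive-semidefinite (PSD) problem in the factorized form of Burer and Monteiro (2003):

$$
f_w(X)=\tfrac12\|\mathcal A(XX^\top-M_\star)-w\|_2^2,\qquad X\in\mathbb R^{n\times k}. \tag{1}
$$

The target $M_\star\succeq0$ has rank $r$, and $w$ is the noise. The problem is over-parameterized when the search rank $k$ exceeds $r$.

Extra columns can make optimization easier. Suppose $\mathcal A$ has the restricted isometry property (RIP) at rank $k+r$ with constant $\delta<\delta_{\rm crit}:=1/(1+\sqrt{r/k})$. Then every noiseless second-order stationary point (SOSP) recovers $M_\star$, and this threshold is sharp (R. Zhang 2025). The strongest noisy guarantee we know is that of McRae and Zhang (2026, Theorem 2). It is stated for rectangular factorizations, and without regularization it says that every SOSP satisfies

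$$
\|M_w-M_\star\|_F\le\frac{\sqrt{k+r}\,\|\mathcal A^*w\|_{\rm op}}{\delta_{\rm crit}-\delta}. \tag{2}
$$

They leave open whether the factor $(\delta_{\rm crit}-\delta)^{-1}$ is sharp. Bounds of this type treat all SOSPs alike and give nothing once $\delta\ge\delta_{\rm crit}$.

Shi and Ma (2026) instead certify the particular point that was computed. Let $b_1$ be the norm of the negative part of the matrix gradient at an SOSP $M_w$, and put $\rho=b_1/\lambda_k(M_w)$ and $\beta=b_1/\lambda_r(M_\star)$. Under RIP at rank $2k$, their main theorem has three cases.

- **(S1)** If $M_w$ has rank $k$, $\rho<1-\delta$, and the noise is small, then $M_w$ is within $2\sqrt{1+\delta}\,\|w\|_2/(1-\delta-\rho)$ of a noiseless rank-$k$ critical point.
- **(S2)** If $M_w$ has rank below $k$, then $\|M_w-M_\star\|_F\le\|w\|_2/\sqrt{1-\delta}$.
- **(S3)** If $M_w$ has rank $k$ and $\beta<1-\delta$, then $\|M_w-M_\star\|_F\le\sqrt{1+\delta}\,\|w\|_2/(1-\delta-\beta)$.

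This raises two questions. Which of these hypotheses are needed, and what is the smallest error that such local information can certify? We answer both exactly.

**Contributions:**

- **An optimal paired bound.** Theorem 1 compares two critical points under arbitrary noise, with a necessary and sufficient hypothesis and an attained constant. It replaces (S1), whose hypotheses we show cannot hold when $k>r$.
- **An optimal recovery certificate.** Theorem 2 contains (S2), strictly improves (S3), and needs RIP only at rank $k+r$. It applies for every $\delta<1$ and has a form that uses nothing about $M_\star$ except its rank.
- **The exact worst case.** Corollary 2 gives the largest possible noise amplification of an SOSP, relative to both $\|w\|_2$ and $\|\mathcal A^*w\|_{\rm op}$. The second constant is strictly smaller than the one in (2). Proposition 2 answers the question of McRae and Zhang in their own setting.

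## 2 Related Work

**Global landscapes under noise.** Recovery bounds for all local minima go back to Bhojanapalli, Neyshabur, and Srebro (2016). Ma et al. (2023), R. Zhang (2025), and McRae and Zhang (2026) cover $k>r$ up to $\delta_{\rm crit}$. The last paper derives (2) from a more general theorem for restricted strongly convex losses. We claim no novelty for the threshold or for worst-case upper bounds of that form. What we add to the worst case is the exact constant and instances attaining it. McRae (2026) weakens the upper isometry assumption, and R. Zhang (2026) finds sharp thresholds for global minima of the rank-restricted LASSO.

**Comparing two critical points.** Ha, Liu, and Barber (2020, Lemma 3) show that two distinct stationary points of one problem satisfy $\rho+\rho'\ge2(1-\delta)$, in our notation. Their Theorem 2 deduces that a global minimizer with $\rho<1-3\delta$ is the only SOSP. These results hold for general losses on rectangular matrices. For (1), we replace the arithmetic mean of $\rho+\delta$ and $\rho'+\delta$ by the geometric mean, allow the data to differ, and prove optimality. Uschmajew and Vandereycken (2020) give related spectral estimates at spurious critical points. T. Zhang (2024) proves uniqueness of projected-gradient fixed points for $\delta<1/2$ when the unconstrained minimizer has low rank, which corresponds to the edge $\rho'=0$ of our condition.

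**Techniques.** Optimizing over all RIP operators is an idea of Zhang, Sojoudi, and Lavaei (2019), and R. Zhang (2025) summarizes the error by two scalars. Our extremal operators adapt the counterexamples of R. Zhang (2025) and McRae and Zhang (2026, Example 2) to the range below the threshold. The factor $\frac12\sqrt{r/k}$ is the relative concavity of hard thresholding (Liu and Barber 2020). As $\delta\to0$, our worst-case Euclidean constant becomes the tight hard-thresholding constant of Shen and Li (2018).

## 3 Problem Setup and Notation

Let $1\le r\le k<n$ and $0<\delta<1$, and let $\mathbb S^n$ be the real symmetric matrices. A linear map $\mathcal A:\mathbb S^n\to\mathbb R^m$ has *$(\delta,s)$-RIP* if $\big|\|\mathcal AZ\|_2^2-\|Z\|_F^2\big|\le\delta\|Z\|_F^2$ whenever $\operatorname{rank}Z\le s$. The matrix gradient is

$$
G_w(M)=\mathcal A^*\big(\mathcal A(M-M_\star)-w\big).
$$

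We call $M=XX^\top$ *critical for $w$* if $\nabla f_w(X)=0$, which is equivalent to $G_w(M)M=0$. We call it an *SOSP* if also

$$
\nabla^2f_w(X)[D,D]=\|\mathcal A(XD^\top+DX^\top)\|_2^2+2\langle G_w(M),DD^\top\rangle\ge0\quad\text{for all }D. \tag{3}
$$

**Definition 1 (Leakage ratios).** Let $M$ be critical for $w$, with top eigenvalues $\lambda_1\ge\dots\ge\lambda_k\ge0$. Let $G_-\succeq0$ be the negative part of $G_w(M)$, with eigenvalues $b_1\ge b_2\ge\cdots$. For $1\le q\le k$, set

$$
\rho(M;w)=\frac{b_1}{\lambda_k},\qquad
\beta(M;w)=\frac{b_1}{\lambda_r(M_\star)},\qquad
\theta_q(M;w)=\max_{1\le j\le q}\left(\frac{b_1^2+\dots+b_j^2}{\lambda_{q-j+1}^2+\dots+\lambda_k^2}\right)^{1/2}.
$$

All three are $0$ if $b_1=0$. Otherwise a zero denominator gives $+\infty$.

The first two ratios are those of Shi and Ma. The third uses the whole spectral tail.

**Lemma 1.** We have $\theta_k=\rho$, and $\theta_r\le\sqrt{r/q}\;b_1/\lambda_q$ for $r\le q\le k$. Under $(\delta,2)$-RIP, every SOSP has $\rho\le1+\delta$, and hence $\theta_r\le(1+\delta)\sqrt{r/k}$.

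The bound $\rho\le1+\delta$ is known (Ha, Liu, and Barber 2020; Shi and Ma 2026).

On $\mathbb R^2$, $|\cdot|$ is the Euclidean norm and inequalities are entrywise. A symmetric $2\times2$ matrix $K$ is *admissible* if $\|K-I\|_{\rm op}\le\delta$.

**Definition 2 (Margin and amplification).** For a function $\sigma$ on $[1,\infty)$, called a *profile*, set $\mu=\sigma(1)-\delta$. When $\mu>0$, set

$$
\Lambda=\Big(\max_{c>1}\psi(c)\Big)^{-1/2},\qquad
\psi(c)=2(c-1)\left(\frac{\sigma(c)^2}{c^2-1+\delta^2}-1\right). \tag{4}
$$

For both profiles used below, the maximum exists and

$$
\frac{\sqrt{1-\delta}}{\mu}\le\Lambda\le\frac1\mu. \tag{5}
$$

From now on, $\rho,\rho',\theta\in[0,\infty)$ and $\beta\in[0,\infty]$ denote upper bounds on the ratios. Taking $\beta=\infty$ drops every constraint involving $\beta$. All proofs are in Appendix A.

## 4 Stability of Pairs of Critical Points

**Reduction to the plane.** Let $M$ and $M'$ be critical for $w$ and $w'$, and let $P$ project onto the range of $M$. We keep only two numbers from the difference $E=M-M'$:

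$$
e=(x,y)=\big(\|PE\|_F,\ \|P^\perp E\|_F\big),\qquad |e|=\|E\|_F.
$$

Recovery is a special case, because $M_\star$ is critical for zero noise.

**Lemma 2 (Planar reduction).** Assume one of the following.

- **(P)** $\mathcal A$ has $(\delta,2k)$-RIP, $\rho(M;w)\le\rho$, and $\rho(M';w')\le\rho'$.
- **(R)** $\mathcal A$ has $(\delta,k+r)$-RIP, $(M',w')=(M_\star,0)$, $\theta_r(M;w)\le\theta$, and $\beta(M;w)\le\beta$.

Then there are an admissible $K$ and $g\in\mathbb R^2$ such that $\nu=Ke-g$ satisfies $\nu^\top K^{-1}\nu\le\|w-w'\|_2^2$, and

$$
g_1\le\rho'y,\quad g_2\le\rho x\qquad\text{in case (P)}, \tag{6}
$$

$$
g_1=0,\quad g_2\le\min\{\theta x,\beta y\}\qquad\text{in case (R)}. \tag{7}
$$

In case (R), also $\nu\le\|\mathcal A^*w\|_{\rm op}\,(\sqrt k,\sqrt r)$.

**The optimal bound.** The worst planar triples $(e,g,K)$ come from actual sensing problems, so the reduction loses nothing. Let $\mu_{\rm pair}$ and $\Lambda_{\rm pair}$ be the margin and amplification of

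$$
\sigma_{\rm pair}(c)=\sqrt{c^2+\tfrac14(\rho-\rho')^2}-\tfrac12(\rho+\rho').
$$

Squaring shows that $\mu_{\rm pair}>0$ if and only if

$$
(\rho+\delta)(\rho'+\delta)<1. \tag{8}
$$

**Theorem 1 (Optimal paired perturbation bound).** Let $\mathcal A$ have $(\delta,2k)$-RIP. Let $M$ and $M'$ be critical for $w$ and $w'$, with $\rho(M;w)\le\rho$ and $\rho(M';w')\le\rho'$.

1. **Bound.** If (8) holds, then
$$
\|M-M'\|_F\le\Lambda_{\rm pair}\|w-w'\|_2\le\frac{\|w-w'\|_2}{\sqrt{1+\frac14(\rho-\rho')^2}-\frac12(\rho+\rho')-\delta}. \tag{9}
$$
For $\rho=\rho'$, we have $\Lambda_{\rm pair}=\sqrt{1-\delta}/(1-\delta-\rho)$.

2. **Optimality.** For every $n,k,M_\star,\delta,\rho,\rho'$ there is an instance as above with $M\ne M'$ and the following property. If (8) holds, the first inequality in (9) is an equality. If (8) fails, then $w=w'$. Both points are SOSPs when $\rho,\rho'\le1+\delta$. When $k>r$, both noise vectors can be taken arbitrarily small.

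Every SOSP has ratio at most $1+\delta$. One sufficiently well-curved point therefore controls the whole landscape.

**Corollary 1 (Certifying the noisy landscape).** Let $\mathcal A$ have $(\delta,2k)$-RIP with $\delta<1/2$. Suppose $M$ is critical for $w$ and

$$
\rho(M;w)<\rho_{\rm crit}:=\frac{(1-2\delta)(1+\delta)}{1+2\delta}.
$$

Then $M$ is the global minimizer and the only SOSP for $w$. Every SOSP $M'$ for any $w'$ obeys (9) with $\rho=\rho(M;w)$ and $\rho'=1+\delta$. If $\rho(M;w)=\rho_{\rm crit}$, a non-global SOSP can exist.

Note that $\rho_{\rm crit}=1-3\delta+4\delta^2/(1+2\delta)$. This exceeds the threshold $1-3\delta$ of Ha, Liu, and Barber, and it stays positive for $1/3\le\delta<1/2$.

## 5 Spectral Leakage and a Single Robustness Certificate

### 5.1 Rank-Deficient SOSPs

If an SOSP has rank below $k$, Lemma 1 forces $b_1=0$. This is the classical rank-deficiency certificate (Burer and Monteiro 2003; Boumal, Voroninski, and Bandeira 2020). All leakage ratios then vanish, so these points need no separate treatment.

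### 5.2 Full-Rank Points and the Spectral Tail

At a full-rank point, $\theta_r$ can be much smaller than $\rho$. By Lemma 1, it is at most $\sqrt{r/q}\,b_1/\lambda_q$ for every $q\ge r$. A certificate in terms of $\theta_r$ thus turns each ratio $b_1/\lambda_q$, which Shi and Ma use as a diagnostic when $q<k$, into a guarantee.

For $\theta,\beta>0$, define

$$
\sigma_{\rm rec}(c)=\left(\frac{c^2t^2+\theta^2(c-t)^2}{t^2+\theta^2}\right)^{1/2},\qquad
t=\min\left\{\beta,\ \frac\theta c\Big(\sqrt{c^2+\tfrac{\theta^2}4}-\tfrac\theta2\Big)\right\}. \tag{10}
$$

Set $\sigma_{\rm rec}(c)=c$ if $\theta=0$ or $\beta=0$. Let $\mu_{\rm rec}$ and $\Lambda_{\rm rec}$ be the associated margin and amplification. For $\beta=\infty$, the profile simplifies to $\sqrt{c^2+\theta^2/4}-\theta/2$, and the margin is

$$
\mu_\theta=\sqrt{1+\theta^2/4}-\theta/2-\delta.
$$

It is positive exactly when $\delta(\theta+\delta)<1$.

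### 5.3 Main Theoretical Result

**Theorem 2 (Optimal robustness certificate).** Let $\mathcal A$ have $(\delta,k+r)$-RIP. Let $M_w$ be critical for $w$, with $\theta_r(M_w;w)\le\theta$ and $\beta(M_w;w)\le\beta$.

1. **Euclidean noise.** If $\mu_{\rm rec}>0$, then
$$
\|M_w-M_\star\|_F\le\Lambda_{\rm rec}\|w\|_2. \tag{11}
$$
In particular, if $\gamma=\min\{\theta/2,\beta\}<1-\delta$, then $\mu_{\rm rec}>0$ and
$$
\Lambda_{\rm rec}\le\frac{\sqrt{1-\delta}}{1-\delta-\gamma}. \tag{12}
$$

2. **Spectral noise.** If $\mu_\theta>0$, then
$$
\|M_w-M_\star\|_F\le\Gamma\,\|\mathcal A^*w\|_{\rm op}, \tag{13}
$$
where $\Gamma$ is the largest value of $\sqrt{x^2+y^2}$ on the ellipse
$$
(x-\sqrt k)^2+(y-\theta x-\sqrt r)^2\le\delta^2(x^2+y^2).
$$
Moreover, $\sqrt{(k+r)/2}\le\mu_\theta\Gamma\le\sqrt{k+r}$.

3. **Optimality.** Let $n\ge k+r$, and fix any $\delta,\theta,\beta$. If $\mu_{\rm rec}>0$, some instance with $w\ne0$ attains equality in (11). If $\mu_{\rm rec}\le0$, some instance has $w=0$ and $M_w\ne M_\star$. If $\mu_\theta>0$ and $\beta=\infty$, some instance with $\mathcal A^*w\ne0$ attains equality in (13). In each instance, $M_w$ is an SOSP whenever $\theta\le(1+\delta)\sqrt{r/k}$.

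The simplified bound (12) gives (S2) at $\gamma=0$. It improves (S3) by a factor of at least $\sqrt{(1+\delta)/(1-\delta)}$, under a weaker hypothesis.

Under the curvature hypothesis $\rho<1-\delta$ of (S1), it gives

$$
\|M_w-M_\star\|_F\le\frac{\sqrt{1-\delta}\,\|w\|_2}{1-\delta-\frac\rho2\sqrt{r/k}}\le\frac{2\|w\|_2}{\sqrt{1-\delta}}. \tag{14}
$$

This holds for noise of any size and stays bounded as $\rho\uparrow1-\delta$. It also determines the scope of (S1).

**Proposition 1.** If $k>r$, no point satisfies the hypotheses of (S1), that is, of part 1 of Theorem 2 in Shi and Ma (2026).

When $k=r$, their continuation argument keeps the ratio below $1-\delta$ all the way to the noiseless endpoint. By (14) with $w=0$, that endpoint is $M_\star$. So (14) improves (S1) wherever (S1) applies.

**Remark 1 (Scope of optimality).** The constants are optimal among bounds that use only the ranks, $\delta$, and the stated ratios. More information about a particular operator can give better bounds. Theorem 1 does not cover a spurious noiseless critical point $M'$, because Theorem 2 forces $\delta(\rho'+\delta)\ge1$ there.

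## 6 The Exact Cost of Over-parameterization

By Lemma 1, the worst SOSP corresponds to $\theta=(1+\delta)\sqrt{r/k}$ and $\beta=\infty$.

**Corollary 2 (Exact worst case).** Let $\delta<\delta_{\rm crit}$ and $n\ge k+r$, and take these values of $\theta$ and $\beta$. Over all $(\delta,k+r)$-RIP operators, rank-$r$ targets, noise vectors with $\mathcal A^*w\ne0$, and SOSPs,

$$
\max\frac{\|M_w-M_\star\|_F}{\|w\|_2}=\Lambda_{\rm rec},\qquad
\max\frac{\|M_w-M_\star\|_F}{\|\mathcal A^*w\|_{\rm op}}=\Gamma.
$$

For fixed $\delta$ and $r$, the first constant decreases strictly in $k$, with limit $1/\sqrt{1-\delta}$. The second satisfies

$$
\frac{\sqrt2}{3}\cdot\frac{\sqrt{k+r}}{\delta_{\rm crit}-\delta}\le\Gamma<\frac{\sqrt{k+r}}{\delta_{\rm crit}-\delta}.
$$

Extra columns therefore help against noise of bounded energy, but cost a factor of order $\sqrt k$ against noise of bounded spectral norm. This comparison holds $\delta$ fixed. The RIP constant of a given operator can grow with $k$.

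Uniqueness of the solution, by contrast, can be lost with a single extra column.

**Corollary 3.** If $k=r$, $\mathcal A$ has $(\delta,2k)$-RIP with $\delta<1/2$, and $\|w\|_2\le\frac14(1-2\delta)\lambda_r(M_\star)$, then the SOSP is unique. If $k>r$, then for every $M_\star$ and $\delta$ there is a $(\delta,2k)$-RIP operator for which arbitrarily small noise creates a non-global SOSP.

Finally, we turn to the regularized rectangular problem of McRae and Zhang (2026). For $\mathcal A$ defined on $\mathbb R^{n\times n}$ and $U,V\in\mathbb R^{n\times k}$, the objective is

$$
\tfrac12\|\mathcal A(UV^\top-M_\star)-w\|_2^2+\tfrac\tau2\big(\|U\|_F^2+\|V\|_F^2\big). \tag{15}
$$

Write $\varepsilon=\|\mathcal A^*w\|_{\rm op}$. Under $(\delta,k+r)$-RIP with $\delta<\delta_{\rm crit}$, their Theorem 2 bounds the error of every SOSP by

$$
\frac{6\sqrt r\,\tau+\sqrt{k+r}\,(\varepsilon-\tau)_+}{\delta_{\rm crit}-\delta}. \tag{16}
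$$

**Proposition 2 (The blow-up factor is sharp).** Let $n\ge k+r$, $\delta<\delta_{\rm crit}$, $\varepsilon>0$, and $0\le\tau\le\varepsilon$. Some instance of (15) with these parameters has an SOSP whose error $\|UV^\top-M_\star\|_F$ is at least $1/11$ of (16).

## 7 Conclusion

Under RIP, the worst-case behavior of a critical point with given leakage ratios is governed by two error components and a $2\times2$ matrix. Solving this planar problem gives optimal certificates for paired sensitivity and for recovery. It also separates the effects of over-parameterization. Extra columns lower the worst-case error per unit of noise energy, eventually raise it per unit of spectral noise, and allow arbitrarily small noise to destroy uniqueness.

## Appendix A: Deferred Details and Proofs

### A.1 Spectral Estimates

**Proof of Lemma 1.** Assume $b_1>0$, since otherwise there is nothing to prove. In $\theta_k$, the $j$-th fraction is at most $jb_1^2/(j\lambda_k^2)$, with equality at $j=1$. In $\theta_r$, the $j$-th denominator is at least $(q-r+j)\lambda_q^2$, and $j/(q-r+j)\le r/q$.

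For an SOSP, take unit vectors $u,v$ with $G_w(M)u=-b_1u$ and $\|Xv\|_2^2=\lambda_k$. Criticality gives $X^\top u=0$. For $D=uv^\top$, the matrix $XD^\top+DX^\top$ has rank at most two and squared norm $2\lambda_k$. So (3) gives $0\le2(1+\delta)\lambda_k-2b_1$. ∎

**Lemma 3.** Let $M$ be critical for $w$, with $\theta_q(M;w)\le\theta$. Every orthogonal projector $Q$ of rank at most $q$ satisfies $\|G_-Q\|_F\le\theta\|MQ^\perp\|_F$.

*Proof.* Since $G_-M=0$, the nonzero eigenvalues of $S=G_-^2+\theta^2M^2$ are those of its two summands. By Ky Fan's maximum principle and the definition of $\theta_q$,

$$
\|G_-Q\|_F^2+\theta^2\|MQ\|_F^2=\operatorname{tr}(SQ)\le\max_{0\le j\le q}\Big(\sum_{i\le j}b_i^2+\theta^2\sum_{i\le q-j}\lambda_i^2\Big)\le\theta^2\|M\|_F^2.
$$

Subtract $\theta^2\|MQ\|_F^2$ from both sides. ∎

### A.2 Proof of the Planar Reduction (Lemma 2)

Let $q=k$ in case (P) and $q=r$ in case (R). Write $G=G_w(M)$ and $G'=G_{w'}(M')$, and let $P'$ project onto the range of $M'$.

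*The matrix $K$.* Put $Z_1=PE/x$ and $Z_2=P^\perp E/y=-P^\perp M'/y$, with $Z_i=0$ if its denominator vanishes. Let $S_i=(Z_i+Z_i^\top)/2$, and write $S_z=z_1S_1+z_2S_2$ for $z\in\mathbb R^2$. Since $\langle Z_1,Z_2\rangle=0$,

$$
\|S_z\|_F\le|z|,\qquad S_e=E,\qquad\langle S_i,E\rangle=e_i.
$$

The rows and columns of both $Z_i$ lie in $\operatorname{range}M+\operatorname{range}M'$, so $\operatorname{rank}S_z\le k+q$. Define

$$
K_{ij}=I_{ij}+\langle\mathcal AS_i,\mathcal AS_j\rangle-\langle S_i,S_j\rangle,\qquad g_i=\langle G-G',Z_i\rangle.
$$

RIP gives $|z^\top(K-I)z|\le\delta\|S_z\|_F^2\le\delta|z|^2$, so $K$ is admissible. Also $z^\top Kz\ge\|\mathcal AS_z\|_2^2$ and $(Ke)_i=\langle\mathcal AS_i,\mathcal AE\rangle$.

*The noise.* Since $G-G'=\mathcal A^*\mathcal AE-\mathcal A^*(w-w')$, we get $\nu_i=\langle w-w',\mathcal AS_i\rangle$. Hence

$$
\nu^\top z\le\|w-w'\|_2\,(z^\top Kz)^{1/2}\quad\text{for all }z.
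$$

Taking $z=K^{-1}\nu$ gives $\nu^\top K^{-1}\nu\le\|w-w'\|_2^2$.

In case (R), $\nu_i=\langle\mathcal A^*w,Z_i\rangle$. The matrices $Z_1$ and $Z_2$ have ranks at most $k$ and $r$, so their nuclear norms are at most $\sqrt k$ and $\sqrt r$. This proves the entrywise bound on $\nu$.

*The leakage.* From $PG=0$ and $M'G'=0$ we obtain

$$
xg_1=-\langle G',M\rangle,\qquad yg_2=-\langle G,M'\rangle.
$$

Note that $\|P^\perp M'\|_F=y$ and $\|MP'^\perp\|_F=\|PEP'^\perp\|_F\le x$. Since $M'\succeq0$ and $G_-=G_-P^\perp$, Lemma 3 gives

$$
yg_2\le\langle G_-,M'\rangle=\langle G_-P',P^\perp M'\rangle\le\theta_q(M;w)\,xy.
$$

In case (P), the same argument applied to $M'$ gives

$$
xg_1\le\langle G'_-P,P'^\perp M\rangle\le\rho'\|M'P^\perp\|_F\,x=\rho'xy.
$$

In case (R), $G'=0$, so $g_1=0$. Moreover $\lambda_r(M_\star)M_\star\preceq M_\star^2$, so

$$
yg_2\le b_1\operatorname{tr}(P^\perp M_\star P^\perp)\le\beta(M;w)\,y^2.
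$$

Dividing by $x$ or $y$ proves (6) and (7). If $x$ or $y$ is zero, the corresponding $g_i$ is zero and its bound is trivial. ∎

### A.3 Solving the Planar Problem

Two vectors of equal length are exchanged by a symmetric orthogonal matrix. Scaling such a matrix gives the following fact:

$$
\text{if } |d|\le\delta|e|,\text{ then } Ke=e-d\text{ for some admissible }K. \tag{17}
$$

Let $\mathcal C_{\rm pair}$ and $\mathcal C_{\rm rec}$ be the sets of $(e,g)$ with $e\ge0$ and $|e|=1$ that satisfy (6) and (7), respectively. For $\mathcal C_{\rm pair}$, assume $\rho\rho'<1$. Below, $(\mathcal C,\sigma)$ denotes either set with its profile.

**Lemma 4.** For $c\ge1$, we have $\sigma(c)=\min_{(e,g)\in\mathcal C}|ce-g|$. The minimum is attained with $e>0$ and $g\ge0$, and in the paired case with $g=(\rho'y,\rho x)$. The function $\sigma^2$ is differentiable on $(1,\infty)$.

*Proof.* For $\mathcal C_{\rm pair}$, let

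$$
B=\begin{pmatrix}c&-\rho'\\-\rho&c\end{pmatrix}.
$$

Its determinant is positive and its inverse is entrywise nonnegative. Its singular values have sum $\sqrt{4c^2+(\rho-\rho')^2}$ and difference $\rho+\rho'$, so the smaller one is $\sigma_{\rm pair}(c)$.

By (6), $ce-g\ge Be$. Hence $B^{-1}(ce-g)\ge e\ge0$, which gives $|ce-g|\ge\sigma_{\rm pair}(c)$. The off-diagonal entry of $B^\top B$ is $-c(\rho+\rho')$, so its smallest eigenvalue has a positive unit eigenvector $e$. This $e$ and $g=(\rho'y,\rho x)$ attain equality. Differentiability is clear.

For $\mathcal C_{\rm rec}$, the case $\theta=0$ or $\beta=0$ is immediate, with $g=0$. Otherwise, note that $|ce-g|\ge c$ unless $g_2>0$ and $t:=g_2/y<2c$. In that remaining case, (7) gives $t\le\beta$ and $y^2\le\theta^2/(t^2+\theta^2)$. Therefore

$$
|ce-g|^2=c^2-t(2c-t)y^2\ge c^2-\frac{\theta^2t(2c-t)}{t^2+\theta^2}=\frac{c^2t^2+\theta^2(c-t)^2}{t^2+\theta^2}.
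$$

Equality holds for $e\propto(t,\theta)$ and $g_2=ty$, which is feasible for every $t\in(0,\beta]$.

The right side equals $c^2$ at $t=0$, and its derivative in $t$ has the sign of $ct^2+\theta^2t-c\theta^2$. Its unique minimizer over $0\le t\le\beta$ is thus the value in (10). This value lies in the compact interval $[0,\min\{\beta,\theta\}]$, so Danskin's theorem gives differentiability in $c$. ∎

**Lemma 5.** If $\mu>0$, the maximum in (4) exists, and

$$
\min\big\{(Ke-g)^\top K^{-1}(Ke-g):\ (e,g)\in\mathcal C,\ K\text{ admissible}\big\}=\Lambda^{-2}.
$$

The minimum is attained with $e>0$ and $g\ge0$, and (5) holds.

*Proof.* For $c>1$, put $s=c-1$ and $\kappa=2s/(c^2-1+\delta^2)$. Then

$$
\psi(c)=\kappa\,\sigma(c)^2-2s,\qquad \frac1\kappa=1+\frac s2+\frac{\delta^2}{2s}.
$$

*Lower bound.* Let $|h-1|\le\delta$ and $a,p\in\mathbb R$. Applying Cauchy–Schwarz to $ca-p=(ha-p)+(c-h)a$ gives

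$$
(ca-p)^2\le\Big(h+\frac{(c-h)^2}{2s}\Big)\Big(\frac{(ha-p)^2}{h}+2sa^2\Big).
$$

The first factor equals $(c^2-1+(h-1)^2)/(2s)$, which is at most $1/\kappa$. Summing over an eigenbasis of $K$, with $\nu=Ke-g$, we get

$$
\nu^\top K^{-1}\nu\ge\kappa|ce-g|^2-2s\ge\psi(c).
$$

*Attainment.* We have $\psi(1)=0$, and $\psi>0$ just to the right of $1$ because $\sigma(1)>\delta$. Since $0\le\sigma(c)\le c$, also $\limsup_{c\to\infty}\psi(c)\le0$. So $\psi$ has a maximizer $c>1$. Let $(e,g)$ attain $\sigma(c)$ as in Lemma 4.

The function $\tilde\psi(c')=\kappa(c')|c'e-g|^2-2(c'-1)$ lies above $\psi$ and touches it at $c$. Both are differentiable, so $\tilde\psi'(c)=\psi'(c)=0$. With $z=\kappa(ce-g)$, this reads

$$
0=2\tilde\psi'(c)=\Big(\frac{\delta^2}{s^2}-1\Big)|z|^2+4e^\top z-4=\frac{\delta^2}{s^2}|z|^2-|2e-z|^2.
$$

Let $R$ be a symmetric orthogonal matrix exchanging $\delta z$ and $s(2e-z)$, and put $K=I-\delta R$. Then

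$$
Kz=z-s(2e-z),\qquad K(2e-z)=2e-z-\frac{\delta^2}{s}z.
$$

Subtracting and halving gives $K(e-z)=ce-z/\kappa=g$. Thus $\nu=Kz$, and

$$
\nu^\top K^{-1}\nu=(1+s)|z|^2-2s\,e^\top z=\Big(1+\frac s2\Big)|z|^2+\frac s2|2e-z|^2-2s=\frac{|z|^2}{\kappa}-2s=\psi(c).
$$

*Proof of (5).* Take $(e,g)$ attaining $\sigma(1)$, and apply (17) with $d=\delta(e-g)/\sigma(1)$. Then $|\nu|=\mu$, so $\Lambda^{-2}\le\mu^2/(1-\delta)$.

For the other bound, $(e,g)\in\mathcal C$ implies $(e,g/c)\in\mathcal C$, so $\sigma(c)\ge c\,\sigma(1)$. Choose $c^2=1+\delta\mu$. Then $c^2-1+\delta^2=\delta\sigma(1)$ and $2(c-1)\ge\delta\mu/c^2$, so

$$
\psi(c)\ge2(c-1)\,\frac{\mu\,(1+\delta\sigma(1))}{\delta}\ge\mu^2\,\frac{1+\delta\sigma(1)}{1+\delta\mu}\ge\mu^2. \qquad∎
$$

**Lemma 6.** Suppose $e^\top g\le\gamma$ on $\mathcal C$, where $0\le\gamma<1-\delta$. Then $\mu>0$ and $\Lambda\le\sqrt{1-\delta}/(1-\delta-\gamma)$.

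*Proof.* First, $|e-g|\ge e^\top(e-g)\ge1-\gamma>\delta$. Next, let $h=e^\top Ke\ge1-\delta$. By Cauchy–Schwarz,

$$
(\nu^\top K^{-1}\nu)^{1/2}\ge\frac{e^\top\nu}{\sqrt h}\ge\frac{h-\gamma}{\sqrt h}\ge\frac{1-\delta-\gamma}{\sqrt{1-\delta}}.
$$

Now apply Lemma 5. ∎

For spectral noise, assume $\mu_\theta>0$ and set

$$
B=\begin{pmatrix}1&0\\-\theta&1\end{pmatrix},\qquad \sigma_0=\mu_\theta+\delta,\qquad f=\frac{(1,\sigma_0)}{\sqrt{1+\sigma_0^2}}.
$$

The smallest singular value of $B$ is $\sigma_0$. The identity $\sigma_0^2+\theta\sigma_0=1$ gives $|B^\top f|=\sigma_0$. For $v\ge0$, let

$$
\mathcal E_v=\{e\in\mathbb R^2:|Be-v|\le\delta|e|\},\qquad \Gamma_v=\max_{e\in\mathcal E_v}|e|.
$$

**Lemma 7.**

1. If $e\ge0$ and $Be\le v+d$ with $|d|\le\delta|e|$, then $|e|\le\Gamma_v\le|v|/\mu_\theta$.
2. If $v>0$, then $\Gamma_v$ is attained at some $e>0$.
3. If $v\ne0$, some $e>0$ in $\mathcal E_v$ has $|e|\ge f^\top v/\mu_\theta$.

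*Proof.* Let $\varphi(L)=\max_{|d|\le\delta L}|B^{-1}(v+d)|$ for $L\ge0$. It is Lipschitz with constant $\delta/\sigma_0<1$. So it has a unique fixed point $L_*$, and $L\le\varphi(L)$ holds only for $L\le L_*$.

Every $e\in\mathcal E_v$ satisfies $|e|\le\varphi(|e|)$. So does every $e$ in part 1, because $B^{-1}\ge0$ gives $0\le e\le B^{-1}(v+d)$. All these vectors therefore have norm at most $L_*$.

Since $B^{-1}\ge0$ and $v\ge0$, the maximizing $d$ in $\varphi(L_*)$ can be taken nonnegative. Then $e=B^{-1}(v+d)$ has norm $L_*$, lies in $\mathcal E_v$, and is positive if $v>0$. Hence $\Gamma_v=L_*$. On $\mathcal E_v$ we also have $\sigma_0|e|\le|Be|\le|v|+\delta|e|$. This proves parts 1 and 2.

For part 3, put $L=f^\top v/\mu_\theta>0$ and $e=B^{-1}(v+\delta Lf)>0$. Then $\sigma_0|e|\ge f^\top Be=\sigma_0L$. So $|e|\ge L$, and hence $e\in\mathcal E_v$. ∎

### A.4 From the Plane Back to Matrices

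Fix an admissible $K$, a vector $e=(x,y)>0$, and $g\ge0$, and put $\nu=Ke-g$. Let $\Pi_1,\Pi_2$ be mutually orthogonal projectors of ranks $p_1,p_2\ge1$. Define an isometry $J:\mathbb R^2\to\mathbb S^n$ and operators $H$ and $\mathcal A$ by

$$
Jz=\frac{z_1}{\sqrt{p_1}}\Pi_1-\frac{z_2}{\sqrt{p_2}}\Pi_2,\qquad
H=JKJ^*+(1+\delta)(\mathrm{Id}-JJ^*),\qquad \mathcal A=H^{1/2}. \tag{18}
$$

We identify $\mathbb S^n$ isometrically with $\mathbb R^{n(n+1)/2}$. Then $\mathcal A$ has RIP with constant $\delta$ at every rank.

Let $C\succeq0$ satisfy $C\Pi_1=C\Pi_2=0$ and $\operatorname{rank}C+\max\{p_1,p_2\}\le k$. Set

$$
M=C+\frac{x}{\sqrt{p_1}}\Pi_1,\quad M'=C+\frac{y}{\sqrt{p_2}}\Pi_2,\quad
G=-\frac{g_2}{\sqrt{p_2}}\Pi_2,\quad G'=-\frac{g_1}{\sqrt{p_1}}\Pi_1.
$$

For any target $M_\star$, define

$$
w=\mathcal A(M-M_\star)-\mathcal A^{-1}G,\qquad w'=\mathcal A(M'-M_\star)-\mathcal A^{-1}G'.
$$

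**Lemma 8.** The matrices $M$ and $M'$ are critical for $w$ and $w'$, with gradients $G$ and $G'$. Moreover,

$$
\|M-M'\|_F=|e|,\qquad\|w-w'\|_2^2=\nu^\top K^{-1}\nu,\qquad\mathcal A^*(w-w')=J\nu.
$$

Each of the two points is an SOSP if it has rank $k$ and its ratio $\rho$ is at most $1+\delta$.

*Proof.* By construction, $G_w(M)=G$ and $GM=0$, and likewise for $M'$. Since $M-M'=Je$ and $G-G'=Jg$, we have $w-w'=JK^{-1/2}\nu$. The three identities follow.

For the last claim, let $P$ project onto the range of $M=XX^\top$, and let $\eta=XD^\top+DX^\top$. The range of $J$ consists of matrices that are block diagonal with respect to $P$. So $H$ acts on the off-diagonal part of $\eta$ as multiplication by $1+\delta$, and

$$
\|\mathcal A\eta\|_2^2\ge2(1+\delta)\|P^\perp DX^\top\|_F^2\ge2(1+\delta)\lambda_k\|P^\perp D\|_F^2.
$$

Since $\langle G,DD^\top\rangle\ge-b_1\|P^\perp D\|_F^2$, inequality (3) holds. The argument for $M'$ is the same. ∎

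### A.5 Proofs for Section 4

**Proof of Theorem 1.** For part 1, assume $M\ne M'$ and divide the vectors $e,g,\nu$ of Lemma 2 by $|e|$. Lemma 5 then gives (9). If $\rho=\rho'$, then $e^\top g\le2\rho xy\le\rho$ on $\mathcal C_{\rm pair}$, and $\mu_{\rm pair}=1-\delta-\rho$. Lemma 6 and the lower bound in (5) give the stated value.

For part 2, first choose a planar triple.

- If (8) holds, take the minimizer from Lemma 5.
- If (8) fails, decrease $\rho$ and $\rho'$ until $(\rho+\delta)(\rho'+\delta)=1$, so that $\sigma_{\rm pair}(1)=\delta$. Take the minimizer from Lemma 4 at $c=1$. By (17) with $d=e-g$, some admissible $K$ gives $\nu=0$.

Scale $(e,g)$ by a factor $a\in(0,\lambda_r(M_\star)]$, and apply Lemma 8 with $p_1=p_2=1$. If $k=r$, take $C=a\Pi_0$, where $\Pi_0$ is a projector of rank $k-1$. If $k>r$, take $C=M_\star+a\Pi_0$, where $\Pi_0$ is a projector of rank $k-1-r$ with $\Pi_0M_\star=0$. There is room for $\Pi_1$ and $\Pi_2$ because $n>k$.

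Both points have rank $k$, with $\lambda_k(M)=x$ and $\lambda_k(M')=y$. Their ratios are $g_2/x\le\rho$ and $g_1/y\le\rho'$. Lemma 8 now gives the equality, or $w=w'$, together with the SOSP claim. When $k>r$, both $w$ and $w'$ are proportional to $a$, while $\mathcal A$ does not depend on $a$. ∎

We record one property of this instance when $(\rho+\delta)(\rho'+\delta)=1$. The ratios are then exactly $\rho$ and $\rho'$, and $w=w'$. Since the loss is quadratic in the matrix, its value at $M'$ minus its value at $M$ is

$$
\tfrac12\langle G+G',M'-M\rangle=\tfrac12(\rho'-\rho)xy. \tag{19}
$$

**Proof of Corollary 1.** With $\rho'=1+\delta$, condition (8) is equivalent to $\rho<\rho_{\rm crit}$. By Lemma 1, Theorem 1 applies to every SOSP $M'$, and $w'=w$ gives $M'=M$. RIP makes $f_w$ coercive, so a global minimizer exists. It is an SOSP and therefore equals $M$. For the last claim, use the instance above with $\rho=\rho_{\rm crit}$ and $\rho'=1+\delta$. By (19), the SOSP $M'$ is not global. ∎

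### A.6 Proofs for Section 5

**Proof of Theorem 2.** *Part 1.* Lemmas 2 and 5 give (11). On $\mathcal C_{\rm rec}$, we have $e^\top g\le\min\{\theta xy,\beta y^2\}\le\gamma$. So Lemma 6 gives (12).

*Part 2.* Let $v=(\sqrt k,\sqrt r)$ and $\varepsilon=\|\mathcal A^*w\|_{\rm op}$, so that $\Gamma=\Gamma_v$. Lemma 2 gives

$$
Be\le e-g=\nu+(I-K)e\le\varepsilon v+(I-K)e.
$$

By Lemma 7, $|e|\le\Gamma_{\varepsilon v}=\varepsilon\Gamma$ and $f^\top v\le\mu_\theta\Gamma\le|v|$. Both $f$ and $v$ make an angle in $[0,\pi/4]$ with the first axis, so $f^\top v\ge|v|/\sqrt2$.

*Part 3.* Apply Lemma 8 with $C=0$, $p_1=k$, $p_2=r$, $g_1=0$, and $M_\star=M'$. Then $w'=0$, and Definition 1 gives

$$
\theta_r(M;w)=\frac{g_2}{x},\qquad\beta(M;w)=\frac{g_2}{y},\qquad\rho(M;w)=\sqrt{\frac kr}\,\frac{g_2}{x}.
$$

So any triple with $e>0$ and $g\ge0$ that satisfies (7) produces a valid instance. The point $M$ is an SOSP if $\theta\le(1+\delta)\sqrt{r/k}$. Choose the triple as follows.

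- For equality in (11), take the minimizer from Lemma 5.
- If $\mu_{\rm rec}\le0$, take the minimizer from Lemma 4 at $c=1$. Since $|e-g|\le\delta$, (17) supplies $K$ with $\nu=0$, and so $w=0$.
- For equality in (13), take $e>0$ attaining $\Gamma_v$, and $g=(0,\theta x)$. By (17) with $d=Be-v$, some admissible $K$ gives $\nu=v$. Then $\mathcal A^*w=\Pi_1-\Pi_2$ has operator norm one. ∎

**Proof of Proposition 1.** The hypotheses of (S1) include $\lambda_k(M_w)>0$ and $\mu_w:=1-\delta-\rho(M_w;w)>0$. Their small-noise condition (Assumption 3 of Shi and Ma) implies

$$
\frac{2\sqrt{1+\delta}}{\mu_w}\|w\|_2\le\frac{\lambda_k(M_w)}8.
$$

If $k>r$, then $\lambda_k(M_\star)=0$. Weyl's inequality and the first bound in (14) give

$$
\lambda_k(M_w)\le\|M_w-M_\star\|_F\le\frac{\sqrt{1-\delta}}{\mu_w}\|w\|_2\le\frac{\lambda_k(M_w)}{16},
$$

which is a contradiction. ∎

### A.7 Proofs for Section 6

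Here $\theta=(1+\delta)\sqrt{r/k}$. View $\sigma_0=\sqrt{1+\theta^2/4}-\theta/2$ as a function of $\delta$. Its derivative lies in $(-1/2,0)$, and it equals $\delta_{\rm crit}\ge1/2$ at $\delta=\delta_{\rm crit}$. Hence, for $\delta<\delta_{\rm crit}$,

$$
\tfrac12\le\sigma_0\le1,\qquad\delta_{\rm crit}-\delta<\mu_\theta\le\tfrac32(\delta_{\rm crit}-\delta). \tag{20}
$$

**Proof of Corollary 2.** The two maxima follow from Lemma 1 and Theorem 2. The profile $\sqrt{c^2+\theta^2/4}-\theta/2$ is positive and increases strictly with $k$, so $\Lambda_{\rm rec}$ decreases strictly by (4). Its limit follows from (5) and (12). The bounds on $\Gamma$ follow from part 2 of Theorem 2 and (20). ∎

**Proof of Corollary 3.** Let $k=r$, and let $M$ be a global minimizer. Its residual has norm at most $\|w\|_2$. RIP then gives

$$
b_1\le\sqrt{1+\delta}\,\|w\|_2,\qquad\|M-M_\star\|_F\le\frac{2\|w\|_2}{\sqrt{1-\delta}}\le\frac{\lambda_r(M_\star)}2.
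$$

By Weyl's inequality, $\lambda_k(M)\ge\lambda_r(M_\star)/2$. Therefore

$$
\rho(M;w)\le\tfrac12\sqrt{1+\delta}\,(1-2\delta)<\tfrac34(1-2\delta)\le\rho_{\rm crit},
$$

and Corollary 1 applies.

Now let $k>r$. Choose $\rho'$ slightly above $1-\delta$ and put $\rho=(\rho'+\delta)^{-1}-\delta$, so that $0\le\rho<\rho'\le1+\delta$. Part 2 of Theorem 1 gives two SOSPs for one arbitrarily small noise vector. By (19), $M'$ is not global. ∎

**Proof of Proposition 2.** Let $v=\big(\sqrt k(\varepsilon-\tau),\sqrt r(\varepsilon+\tau)\big)$, and take $e>0$ from part 3 of Lemma 7. Put $g=(0,\theta x)$. By (17), some admissible $K$ satisfies $Ke-g=v$.

Define $\mathcal A$ by (18) on all of $\mathbb R^{n\times n}$, with $p_1=k$ and $p_2=r$. Set

$$
M_\star=\frac{y}{\sqrt r}\Pi_2,\qquad XX^\top=\frac{x}{\sqrt k}\Pi_1,\qquad w=\varepsilon\mathcal A^{-1}(\Pi_1-\Pi_2).
$$

Then $\|\mathcal A^*w\|_{\rm op}=\varepsilon$. With $\Pi=\Pi_1+\Pi_2$ and $b=(1+\delta)x/\sqrt k$, the gradient of the squared loss at $XX^\top$ is

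$$
JKe-\mathcal A^*w=-b\,\Pi_2-\tau\Pi.
$$

So $(U,V)=(X,X)$ is a critical point of (15).

The Hessian in the direction $(D_1,D_2)$ is

$$
\|\mathcal A(D_1X^\top+XD_2^\top)\|_2^2-2\langle b\Pi_2+\tau\Pi,D_1D_2^\top\rangle+\tau\big(\|D_1\|_F^2+\|D_2\|_F^2\big).
$$

As in Lemma 8, the off-diagonal blocks show that the first term is at least $b(\|\Pi_2D_1\|_F^2+\|\Pi_2D_2\|_F^2)$. The Hessian is therefore at least

$$
b\|\Pi_2(D_1-D_2)\|_F^2+\tau\|\Pi(D_1-D_2)\|_F^2\ge0,
$$

so $(X,X)$ is an SOSP.

By (20), its error satisfies

$$
|e|\ge\frac{\sqrt k(\varepsilon-\tau)+\sigma_0\sqrt r(\varepsilon+\tau)}{\sqrt{1+\sigma_0^2}\;\mu_\theta}
\ge\frac{\frac13\sqrt{k+r}\,(\varepsilon-\tau)+\frac4{3\sqrt5}\sqrt r\,\tau}{\delta_{\rm crit}-\delta}.
$$

Since $4/(3\sqrt5)>6/11$, this is at least $1/11$ of (16). ∎
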